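# A Truncated Trace Bound for Two-Block Gibbs Samplers with Tame Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

An irreducible two-block Gibbs sampler converges geometrically if the product of its two conditional densities is integrable. We show that, for tame densities, the speed at which this integral diverges controls the rate of convergence. The tame class contains the usual closed-form posteriors, subject to a weak moment condition. Let $T(K)$ be the mean, after truncation at $K$, of the ratio of the joint density to the product of its marginals. If the conditionals determine the joint distribution then, up to powers of $\log K$ that depend on the target, $T(K)^2$ iterations reduce the mean total variation error to $T(K)/K$. No drift condition is needed. For two scalar blocks with log-concave conditionals we prove a matching lower bound.

*Key words and phrases:* Successive substitution sampling, polynomial convergence, Rényi information, weak Poincaré inequality, o-minimality.

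## 1 Introduction

Let $\pi$ be a probability distribution on $\mathbb R^k\times\mathbb R^l$ with density $f$. Write $z=(x,y)$ and $d=k+l$, and let the marginal distributions $\pi_X,\pi_Y$ have densities $a,b$. The two-block Gibbs sampler, also called data augmentation or successive substitution sampling, draws $Y_{n+1}$ from $f(y\mid X_n)$ and then $X_{n+1}$ from $f(x\mid Y_{n+1})$. We denote its transition function by $P$ and measure its error by

$$\beta(n)=\int\sup_B|P^n(z,B)-\pi(B)|\,\pi(dz).$$

Athreya, Doss and Sethuraman (1992) showed that, because $\pi$ is known to be stationary, easily checked conditions give $\beta(n)\to0$. Convergence forces *the conditionals to determine $\pi$*. By this we mean that no other probability measure absolutely continuous with respect to $\pi$ has the same two conditional distributions. The property holds, for example, if $\{f>0\}$ is a product set. See Berti, Pratelli and Rigo (2008) for its role in ergodicity.

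Athreya, Doss and Sethuraman also stressed how much harder it is to obtain a rate. They gave an example, due to Sellke, in which a very simple sampler fails to converge geometrically, contrary to a claim of Tanner and Wong (1987). Our aim is a general bound that covers such samplers and can be read off from the density. Put

$$R(x,y)=\frac{f(x,y)}{a(x)b(y)},\qquad T(K)=\int\min(R,K)\,d\pi. \tag{1.1}$$

The limit $T(\infty)=\iint f(x\mid y)f(y\mid x)\,dx\,dy$ is the trace of the transition operator of $\{X_n\}$, so we call $T(K)$ the *truncated trace*.

For arbitrary densities, slow growth of $T$ implies no rate at all (Remark 2). The situation is different for densities given by formulas. Recall that an expansion of the real field is *o-minimal* if each definable subset of the line is a finite union of points and intervals; see van den Dries (1998).

**Definition 1** The density $f$ is *tame* if $f=F(p_1,\dots,p_q)$, where the $p_j$ are nonzero real polynomials on $\mathbb R^d$ and the following conditions hold.

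(A) The function $F:\mathbb R^q\to[0,\infty)$ is definable in an o-minimal expansion of the real field.

(B) On each open orthant, either $F\equiv0$, or $F$ is positive and continuously differentiable and, for some constant $C$,
$$\sum_j|s_j\,\partial_j\log F(s)|\le C\Big(1+|\log F(s)|+\sum_j\big|\log|s_j|\big|\Big)^C.$$

(C) $\int(|z|+f(z))^\eta\,\pi(dz)<\infty$ for some $\eta>0$.

Conditions (A) and (B) hold for every finite sum of products of factors of the forms

$$|r|^{c},\qquad e^{-|r|^{c}},\qquad \Phi(r),\qquad (1+e^{r})^{-1},\qquad I(r>0), \tag{1.2}$$

where $r$ is a rational function, $c$ is real and $\Phi$ is the normal distribution function (Remark 1). This covers hierarchical models built from normal, gamma, beta, Student and Wishart distributions with fixed shape parameters. It also covers probit and logistic likelihoods, truncation and finite mixtures. Condition (C) excludes only tails and poles so heavy that no positive moment exists.

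Our main results are the following.

**Theorem 1** *Suppose that $f$ is tame and that the conditionals determine $\pi$. There is a constant $C$, depending on $f$, such that for every $K\ge8$,*

$$\beta(n)\le(\log K)^C\,\frac{T(K)}K\qquad\text{whenever}\quad n\ge(\log K)^C\,T(K)^2.$$

**Theorem 2** *Suppose that $f$ is tame, that $k=l=1$, and that almost all the conditional densities in both directions are log-concave. There is a constant $C$, depending on $f$, such that for every $K\ge8$,*

$$\beta(n)\ge(\log K)^{-C}\,\frac{T(K)}K\qquad\text{whenever}\quad 1\le n\le(\log K)^{-C}\,T(K)^2.$$

**Corollary 1** *Under the conditions of Theorem 1, the following hold.*

*(a) $T(K)=O(K^\theta)$ for some $\theta\in(0,1)$, and for every such $\theta$,*
$$\beta(n)=O\big(n^{-(1-\theta)/(2\theta)}(\log n)^C\big). \tag{1.3}$$
*A bound of the same form holds for the total variation error from $[\pi]$-almost every starting point.*

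*(b) If $T(K)$ is bounded by a power of $\log K$, then $\beta(n)=O(\exp(-n^c))$ for some $c>0$.*

*(c) Let $\psi\in L^\kappa(\pi)$ with $2<\kappa\le\infty$. Suppose that $T(K)=O(K^\theta)$ with $0<\theta<(\kappa-2)/(3\kappa-2)$, the upper limit being $1/3$ if $\kappa=\infty$. Then $n^{-1/2}\sum_{j\le n}(\psi(X_j,Y_j)-\int\psi\,d\pi)$ has a normal limit, possibly degenerate, from $[\pi]$-almost every starting point.*

For $0<\alpha<1$ we have $T(K)\le K^{1-\alpha}\int R^\alpha d\pi$. So finite Rényi information of order $1+\alpha$ between the blocks gives the rate $n^{-\alpha/(2-2\alpha)}$, up to logarithms. This exponent does not depend on the dimension or on the model.

The exponent in (1.3) is best possible for every $\theta$. Fix $\gamma>0$ and take $a(x)\propto((1+\gamma)/2+x^2)^{-(1+\gamma)/2}$. Let $Y-X$ be an independent Beta$(2,2)$ variable, shifted to have mean zero. The joint density is tame. Its conditionals are log-concave, since $(\log a)''\le2$ while the second derivative of the log Beta density is at most $-8$. Also $b\asymp a$, so

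$$T(K)\asymp\int\min(1,Ka(x))\,dx\asymp K^{1/(1+\gamma)}.$$

The two theorems show that $\beta(n)$ equals $n^{-\gamma/2}$ up to logarithms. Sellke's example is the case $\gamma=1$. It is therefore as slow as any convergent tame sampler with the same growth of $T$, in any dimension.

The closest earlier result concerns bounded $T$: an irreducible sampler with $T(\infty)<\infty$ converges geometrically. This goes back to Schervish and Carlin (1992) and Liu, Wong and Kong (1995); see Khare and Hobert (2011) for the formulation in terms of the trace. The proof uses compactness of the transition operator and gives nothing when the integral diverges.

Samplers with infinite trace have mostly been treated by finding a drift function for the model at hand. See Román and Hobert (2012) and Awadelkarim et al. (2026) for geometric rates obtained in this way. Polynomial rates for heavy-tailed chains of random walk type, such as the example above, are studied by Jarner and Tweedie (2003) and Jarner and Roberts (2007).

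Another route is through the weak Poincaré inequalities of Röckner and Wang (2001), developed for Markov chains by Andrieu, Lee, Power and Wang (2026). Recent work transfers such inequalities from an exact Gibbs sampler (Gao, Roberts and Wang (2026)) or from a diffusion (arXiv:2612.42881). We too prove a weak Poincaré inequality, but we derive it from the distribution of $R$. We know of no earlier bound of this kind.

Section 2 contains the proofs. Section 3 discusses how to bound $T(K)$ and what the theorems leave open.

## 2 Convergence Bounds for Tame Densities

Let $S$ be the transition operator of $\{X_n\}$. It is self-adjoint on $L^2(\pi_X)$, and $0\le S\le I$. For a bounded Borel function $U$ on $\mathbb R^k$, let $V(y)$ be a bounded Borel version of $E(U(X)\mid Y=y)$. For the stationary chain, put

$$\mathcal E(U)=\int(U(x)-V(y))^2d\pi=\langle U,(I-S)U\rangle=\tfrac12E(U(X_1)-U(X_0))^2.$$

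Throughout, $C$ and $c$ are positive constants that depend only on $f$ and may change from line to line. The parameter $\lambda$ is always at least $2$, so constants can be absorbed into powers of $\lambda$. Since $\pi(R<1/2)\le1/2$, we have $T(K)\ge1/4$ for $K\ge1$.

Theorem 1 rests on the following inequality, in which $\operatorname{osc}U=\sup U-\inf U$.

**Proposition 1** *Assume the conditions of Theorem 1. Let $K\ge8$, $\lambda=\log K$ and $T=T(K)$. For every bounded $U$,*

$$\operatorname{Var}_{\pi_X}U\le\lambda^C\Big(T^2\,\mathcal E(U)+\frac TK(\operatorname{osc}U)^2\Big). \tag{2.1}$$

The proof is given after Lemma 5. In Sections 2.1 and 2.2 we cover most of $\pi$ by $\lambda^C$ curved boxes on which $f$, $a$ and $b$ are nearly constant. Section 2.3 contains the main step. Where the fibres of a box move slowly with $x$, the chain diffuses across the box. Where they move quickly, the bound on $R$ forces the chain to jump away. In Section 2.4 we link the boxes together.

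We use four standard facts.

* A set definable in an o-minimal structure has finitely many connected components (van den Dries (1998)).
* In a semialgebraic family, the members of dimension at most one have uniformly bounded length inside a fixed cube (Yomdin and Comte (2004)).
* For a nonzero polynomial $Q$ and $r\ge1$, the set $\{|z|\le r,\ |Q(z)|\le\delta\}$ has volume at most $Cr^d\delta^c$, with constants depending on $Q$.
* A polynomial $p$ of degree $n$ on an interval $I$ satisfies Markov's inequality, $\sup_I|p'|\le2n^2|I|^{-1}\sup_I|p|$.

### 2.1 Boxes Adapted to a List of Polynomials

The construction uses the projection step of the cylindrical decomposition of Collins (1975). The idea of covering by a polylogarithmic number of holomorphic charts comes from Yomdin (2008) and Binyamini and Novikov (2019). We give a direct proof of the version we need.

Fix a finite list of nonzero polynomials that includes $p_1,\dots,p_q$. Let $Q_d$ be the squarefree part of $z_d$ times their product. For $j=d,\dots,2$, regard $Q_j$ as a polynomial in $z_j$. Let $Q_{j-1}$ be the squarefree part of the product of $z_{j-1}$, the leading coefficient of $Q_j$, and its discriminant. Each $Q_j$ is a nonzero polynomial in $z_1,\dots,z_j$. Put $O_j=\{z\in\mathbb R^j:Q_1\cdots Q_j\ne0\}$.

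At a real or complex point where $Q_1\cdots Q_{j-1}\ne0$, the complex roots $\zeta$ of $Q_j(z_1,\dots,z_{j-1},\cdot)$ are simple and locally holomorphic. Call the numbers $z_j-\zeta$ the *gaps of level $j$*, and let $w_j(z)$ be the least of their moduli. Note that $z_j$ is itself a gap.

Any polynomial that divides a power of $Q_j$ is locally a constant times a product of gaps of levels at most $j$. To see this, factor it in $z_j$ and apply induction to its leading coefficient, which divides a power of $Q_{j-1}$. In particular this applies to the $Q_j$ and to the members of the list.

For real or complex $z$, put

$$h_j(z)=\max\{2,\ \log|z_i|,\ -\log|Q_i(z)|:i\le j\}.$$

If $h_j(z)\le\lambda$, then the leading coefficient and discriminant of $Q_{j+1}$ have moduli in $[e^{-C\lambda},e^{C\lambda}]$, because they divide a power of $Q_j$. So the roots of $Q_{j+1}$ have moduli at most $e^{C\lambda}$. The same holds at lower levels. The product formulas for the discriminants and for the $Q_i$ then give

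$$e^{-C\lambda}\le|g|\le e^{C\lambda} \tag{2.2}$$

whenever $g$ is a gap of level at most $j$, or a difference of two distinct roots of $Q_{j+1}$.

Define $\nu(dz)=dz/\prod_iw_i(z)$. Bound $1/w_i$ by $\sum_\zeta|z_i-\zeta|^{-1}$ and integrate one variable at a time, starting with the last. By (2.2),

$$\nu(h_d\le\lambda)\le(C\lambda)^d,\qquad\int_{h_d(x,y)\le\lambda}\frac{dy}{\prod_{i>k}w_i(x,y)}\le(C\lambda)^l. \tag{2.3}$$

Give a path in $O_j$ the length $\int\max_g|dg/g|$, the maximum being over gaps of levels at most $j$. Let $\operatorname{dist}_j$ be the resulting distance, which is infinite between components. The projection from $O_d$ to $O_k$ does not increase distances.

**Lemma 1** *Let $z\in O_d$ and $h_d(z)\le\lambda$. On a complex polydisc about $0$ of radius $r=\lambda^{-C}$ there is a holomorphic map $\phi_z$, real at real points, of the form*

$$\phi_z(t)_i=z_i+c_i(t_1,\dots,t_{i-1})+w_i(z)t_i,\qquad c_i(0)=0.$$

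*Every gap $g$ continues holomorphically along $\phi_z$ and satisfies $|g(\phi_z(t))/g(z)-1|\le1/2$. For each $i$ there is a gap $g_i$ of level $i$, with $|g_i(z)|=w_i(z)$, such that for real $t$,*

$$\operatorname{Re}g_i(\phi_z(t))=\operatorname{Re}g_i(z)+w_i(z)t_i. \tag{2.4}$$

*The first $j$ components of $\phi_z$ depend on $z$ only through $z_1,\dots,z_j$.*

**Proof** Suppose that the first $i-1$ components have been constructed. Along them $h_{i-1}\le\lambda+C$, so the roots of $Q_i$ are distinct holomorphic functions on the polydisc. (For $i=1$ they are constants.) By (2.2), the logarithms of their differences have real parts bounded by $C\lambda$. Shrink the radius by a factor $C\lambda$. By the Borel–Carathéodory inequality, each difference then has relative change at most $1/10$ from its value at $0$.

Choose a root $\zeta$ with $\zeta(0)$ nearest to $z_i$, breaking ties by a fixed rule. Let $\zeta^*(t)=\overline{\zeta(\bar t)}$, which is also a root. Put

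$$c_i=\tfrac12(\zeta+\zeta^*)-\operatorname{Re}\zeta(0),\qquad g_i=z_i-\zeta.$$

This gives (2.4).

Let $g=z_i-\zeta'$ be any gap of level $i$. At $0$, both $|\zeta-\zeta'|$ and $|\zeta^*-\zeta'|$ are at most $2|g(z)|$. The change in $g$ is $w_i(z)t_i$ plus the average of the changes in $\zeta-\zeta'$ and $\zeta^*-\zeta'$. For $|t_i|\le1/10$ its modulus is at most $3|g(z)|/10$. This completes the induction. ◇

For $\rho\le r/2$, define the *box* $B(z,\rho)=\phi_z([-\rho,\rho]^d)$, and let $D(x,\rho)$ be its projection on $\mathbb R^k$. The map $\phi_z$ is injective and has constant Jacobian $\prod_iw_i(z)$. By (2.4) and Cauchy's estimate, the length element on the box lies between $|dt|_\infty/2$ and $\lambda^C|dt|_\infty$. Therefore

$$\{\operatorname{dist}_d(z,\cdot)<\rho/2\}\subset B(z,\rho)\subset\{\operatorname{dist}_d(z,\cdot)\le\lambda^C\rho\}. \tag{2.5}$$

The same inclusions hold for $D(x,\rho)$ and $\operatorname{dist}_k$.

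### 2.2 The Mass of a Box and the Marginal Densities

The set $\Omega=\{z\in O_d:f(z)>0\}$ is a union of components of $O_d$. On it put

$$H=\max(h_d,|\log f|),\qquad m=f\prod_iw_i.$$

Then $d\pi=m\,d\nu$. We set $m=0$ elsewhere.

**Lemma 2** *(a) If $H(z)\le\lambda$, then within distance $\lambda^{-C}$ of $z$ the functions $f$ and $m$ change by at most a factor $2$, and $H$ changes by at most $1$.*

*(b) We have $\pi(H>\lambda)\le Ce^{-c\lambda}$ and $m\le Ce^{-cH}$. Also $\pi(m<t)\le\lambda^Ct$ for $t\ge e^{-2\lambda}$.*

*(c) For $t>0$ the set $\{m\ge t\}$ is compact. There is a $t_0>0$ such that every component of every such set meets $\{m\ge t_0\}$.*

**Proof** Along a path of unit speed, the logarithms of $|z_i|$, $w_i$, $|Q_i|$ and $|p_j|$ change at bounded speed. By Condition (B), $\log f$ changes at speed at most $H^C$. This proves (a).

By Condition (C), both $|z|$ and $f$ are at most $e^s$ outside a set of probability $Ce^{-\eta s}$. Within that region, the event $f<e^{-(d+1)s}$ has probability at most $Ce^{-s}$. So does each event $|Q_i|<e^{-As}$ for a large constant $A$, by the volume bound for polynomials. Hence $\pi(H>\lambda)\le Ce^{-c\lambda}$.

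If $H(z)=\lambda$, then by (a) a box about $z$ of probability at least $\lambda^{-C}m(z)$ lies in $\{H\ge\lambda-1\}$. This gives $m\le Ce^{-cH}$. The last part of (b) follows from (2.3) and the bound $\pi(m<t)\le t\,\nu(H\le A\lambda)+\pi(H>A\lambda)$.

By (b), $\{m\ge t\}$ is a closed subset of a compact set $\{H\le\lambda\}$. The values that any function on $\Omega$ takes at its local maxima form a countable set, since each is the maximum over some rational ball. For $m$ this set is also definable, and hence finite. Let $t_0$ be its least element.

A component of $\{m\ge t\}$ is compact, and it is open in $\{m\ge t\}$ because there are finitely many components. So the maximum of $m$ on the component is a local maximum on $\Omega$, and is at least $t_0$. ◇

For $x\in O_k$ put $W(x)=\prod_{i\le k}w_i(x)$ and $\bar m(x)=\max_ym(x,y)$. We use the versions $a(x)=\int f(x,y)\,dy$ and $b(y)=\int f(x,y)\,dx$.

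**Lemma 3** *The function $aW$ is bounded on $O_k$. If $a(x)W(x)\ge e^{-\lambda}$, then $a(x)W(x)\le\lambda^C\bar m(x)$, and $a$ changes by at most a factor $\lambda^C$ within distance $\lambda^{-C}$ of $x$.*

**Proof** For $x\in O_k$, almost every $y$ has $(x,y)\in O_d$. Thus $a(x)W(x)=\int m\,dy/\prod_{i>k}w_i$. By (2.3) and Lemma 2(b), for each integer $s\ge2$,

$$a(x)W(x)\le(Cs)^l\,\bar m(x)+C\sum_{j\ge s}j^le^{-cj}.$$

This shows that $aW$ is bounded. Taking $s$ near a large multiple of $\lambda$ makes the last term at most $e^{-\lambda}/2$, which proves the second assertion.

Choose $y$ with $m(x,y)=\bar m(x)$. Then $H(x,y)\le C\lambda$, so $f\ge f(x,y)/2$ on a box about $(x,y)$ of radius $\rho=\lambda^{-C}$. The fibre of this box over each $x'\in D(x,\rho)$ has volume $(2\rho)^l\prod_{i>k}w_i(x,y)$. Hence

$$a(x')\ge\lambda^{-C}\bar m(x)/W(x)\ge\lambda^{-C}a(x).$$

In particular $a(x')W(x')\ge e^{-C\lambda}$. By (2.5) we may exchange $x$ and $x'$ when their distance is at most $\lambda^{-C}$. ◇

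We now choose the list of polynomials. First carry out Section 2.1 for $p_1,\dots,p_q$ with the variables in the order $(y,x)$, and mark the resulting objects with tildes. Then carry it out in the order $(x,y)$ for the list $p_1,\dots,p_q,\tilde Q_1,\dots,\tilde Q_l$. Unmarked symbols refer to this second system from now on. Lemmas 1–3 hold for both.

**Lemma 4** *There is a radius $\rho=\lambda^{-C}$ such that the following hold whenever $m(z)\ge e^{-2\lambda}$. The map $\phi_z$ is defined on a polydisc of radius $r\ge8\rho$. On $B(z,2\rho)$, the functions $f$ and $m$ are within a factor $2$ of their values at $z$, and $a$, $b$ and $R$ are within a factor $\lambda^C$. Finally, $a(x)W(x)\le\lambda^C\bar m(x)$.*

**Proof** Lemma 2 gives $H(z)\le C\lambda$ and the assertions about $f$ and $m$. Integrating over a fibre of the box gives $a(x)W(x)\ge\lambda^{-C}m(z)$. So Lemma 3 gives the assertions about $a$. It remains to treat $b$.

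The $\tilde Q_i$ with $i\le l$ belong to the list, so $\tilde h_l\le C\lambda$ along $\phi_z$ on the whole complex polydisc. The gaps of the tilde system of levels at most $l$ are therefore holomorphic there and satisfy (2.2). Their logarithms have derivatives at most $\lambda^C$ on the polydisc of half the radius. Thus, for $(x',y')\in B(z,2\rho)$, the tilde distance from $y$ to $y'$ is at most $\lambda^C\rho$.

Next, $|p_j(z)|\ge e^{-C\lambda}$, and $|\nabla p_j|\le e^{C\lambda}$ within Euclidean distance $1$ of $z$. By Condition (B), $f\ge f(z)/2$ on a Euclidean ball of radius $e^{-C\lambda}$ about $z$. Hence $b(y)\tilde W(y)\ge e^{-C\lambda}$. Apply Lemma 3 to the tilde system and take $\rho$ to be a sufficiently small power of $\lambda$. ◇

### 2.3 An Inequality on a Single Box

From here on $\lambda=\log K$, $T=T(K)$, and $\rho$ is as in Lemma 4. If $m(z)\ge K^{-2}$, restricting the integral (1.1) to $B(z,\rho)$ gives

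$$m(z)\min(R(z),K)\le\lambda^{C_0}T$$

for some constant $C_0$. Put $t_K=2\lambda^{C_0}T/K$, which exceeds $K^{-2}$. When $m(z)\ge t_K$ the minimum cannot equal $K$. Thus

$$m(z)R(z)\le\lambda^{C_0}T\qquad\text{whenever } m(z)\ge t_K. \tag{2.6}$$

Let $U_z$ be the Lebesgue average of $U$ over $D(x,\rho)$, and let $\|U\|$ be the norm in $L^2(\pi_X)$.

**Lemma 5** *If $m(z)\ge t_K$, then for every bounded $U$ and every $N\ge8$,*

$$\int_{B(z,\rho)}(U-U_z)^2\,d\pi\le\lambda^C\Big(N^2\mathcal E(U)+\frac TN\|U\|^2\Big). \tag{2.7}$$

**Proof** Write $\phi_z(u,v)=(X(u),Y(u,v))$ with $u\in[-\rho,\rho]^k$ and $v\in[-2\rho,2\rho]^l$. Abbreviate $U(X(u))$ to $U(u)$. In these coordinates the density of $\pi$ is within a factor $2$ of $m(z)$. So it suffices to bound $m(z)\int(U(u)-U_z)^2du$.

The map $X$ does not depend on $y$, so we may assume that $m(z)=\bar m(x)$. Then Lemma 4 and (2.6) give $f(z)W(x)/b(y)=R(z)a(x)W(x)\le\lambda^CT$. Consequently

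$$f(z)W(x)\le\lambda^C\,T\,b(y')\qquad\text{for all }(x',y')\in B(z,2\rho). \tag{2.8}$$

Let $e(u)^2$ be the average over $v$ of $(U(u)-V(Y(u,v)))^2$. Then

$$m(z)\int e(u)^2\,du\le\lambda^C\mathcal E(U). \tag{2.9}$$

Fix a coordinate of $u$, say $u_1$, and put

$$\Gamma=-(\partial_vY)^{-1}\partial_{u_1}Y.$$

Thus $Y$ is constant along solutions of $dv/du_1=\Gamma$. The matrix $\partial_vY$ is triangular, with constant diagonal entries $w_i(z)\ge e^{-C\lambda}$. So $\Gamma$ is holomorphic and bounded by $e^{C\lambda}$ on the polydisc of radius $4\rho$. Its Taylor polynomial $G$ of some order $n\le C\lambda$ therefore satisfies $|G-\Gamma|_\infty\le1$ on $[-2\rho,2\rho]^d$. Define

$$\sigma(u)=\max_v|G(u,v)|_\infty,\qquad\Sigma=\{u:\sigma(u)\ge N/2\}.$$

*Step 1: fibres that move slowly overlap.* Suppose that $u$ and $u'$ differ only in the first coordinate, by at most $\rho/(2N)$, and that $\sigma\le N$ between them. A solution of $dv/du_1=\Gamma$ that starts over $u$ in $[-\rho,\rho]^l$ has speed at most $N+1$. It therefore stays in $[-2\rho,2\rho]^l$ until it lies over $u'$. Hence

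$$Y(u,[-\rho,\rho]^l)\subset Y(u',[-2\rho,2\rho]^l).$$

The Jacobian of $Y(u,\cdot)$ is a constant that does not depend on $u$. So the set on the left occupies a fraction $2^{-l}$ of both fibres. Averaging over it gives

$$|U(u)-U(u')|\le2^{l/2}\big(e(u)+e(u')\big). \tag{2.10}$$

*Step 2: fibres that move quickly contribute little.* We claim that

$$m(z)\int_\Sigma U^2\,du\le\lambda^C\Big(\mathcal E(U)+\frac TN\|U\|^2\Big). \tag{2.11}$$

Let $\Theta$ be the set of interior points $(u,v)$ at which $|\Gamma|_\infty\ge N/8$. For $u\in\Sigma$, Markov's inequality shows that $|G(u,\cdot)|_\infty\ge N/4$ on a set of volume at least $\lambda^{-C}$. Up to its boundary, this set lies in the section of $\Theta$ over $u$. Average $U^2\le2(U-V)^2+2V^2$ over it to get

$$\int_\Sigma U^2du\le\lambda^C\Big(\int e^2du+\int_\Theta V(Y(u,v))^2\,du\,dv\Big). \tag{2.12}$$

Now fix $y'$ and $u_2,\dots,u_k$. On an open set of values of $u_1$, the equation $Y(u,v)=y'$ defines $v\in(-2\rho,2\rho)^l$ as a function of $u_1$, with derivative $\Gamma$. We show that its graph has bounded length.

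Put $t=(u,v)$. By (2.4), each point $(u_1,v)$ of the graph has the following property: there are a point $(x',y')\in O_d$, and a gap of each level $i$ at that point, whose real part is $\operatorname{Re}g_i(z)+w_i(z)t_i$. The set of all $(u_1,v)$ with this property belongs to one fixed semialgebraic family. Its parameters are $y'$, $u_2,\dots,u_k$ and the numbers $\operatorname{Re}g_i(z)$ and $w_i(z)$. Given $u_1$, the coordinates of $x'$ and then of $v$ are determined successively, up to finitely many choices of roots. So the set has dimension at most one, and its length inside $[-1,1]^{1+l}$ is at most $C$.

It follows that $|\Gamma|_\infty\ge N/8$ on a set of $u_1$ of measure at most $C/N$. Change variables from $v$ to $y'=Y(u,v)$, and note that $m(z)/\prod_{i>k}w_i(z)=f(z)W(x)$. With $J$ denoting the projection of $B(z,2\rho)$ on $\mathbb R^l$, inequality (2.8) gives

$$m(z)\int_\Theta V^2\,du\,dv\le\frac CN\,f(z)W(x)\int_JV(y')^2\,dy'\le\lambda^C\,\frac TN\int V^2d\pi_Y.$$

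Since $\int V^2d\pi_Y\le\|U\|^2$, this, (2.9) and (2.12) prove (2.11).

*Step 3: combining the two bounds.* Consider a segment $I_0$ along which $u_1$ runs through $[-\rho,\rho]$. Let $I$ be a component of $\{\sigma<N\}$ in $I_0$. Divide $I$ into $\lceil8N\rceil$ equal intervals. Then (2.10) applies to any two points in the same or adjacent intervals. By comparing successive averages, $U(u)$ differs from its average on the first interval by at most $Ce(u)+CN|I|^{-1}\int_Ie$. Hence, writing $U_I$ for the average on $I$,

$$\int_I(U-U_I)^2\le CN^2\int_Ie^2. \tag{2.13}$$

If $I\ne I_0$, then $\sigma=N$ at an endpoint of $I$. Choose $v$ and a component of $G$ that attain this value in modulus. As a polynomial in $u_1$, that component is bounded by $N$ on $I$. By Markov's inequality, $\Sigma$ occupies at least a fraction $1/(4n^2)$ of $I$. Together with (2.13), this gives

$$\int_IU^2\le\lambda^C\Big(N^2\int_Ie^2+\int_{I\cap\Sigma}U^2\Big).$$

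Sum over the components, and note that the rest of $I_0$ lies in $\Sigma$. Whether or not $I_0$ is itself a component, we obtain

$$\int_{I_0}(U-U_{I_0})^2\le\lambda^C\Big(N^2\int_{I_0}e^2+\int_{I_0\cap\Sigma}U^2\Big).$$

Integrate over $u_2,\dots,u_k$ and apply (2.9) and (2.11). The same argument works in each coordinate direction. By the Efron–Stein inequality, the variance on the cube is at most the sum of the mean variances along the coordinate segments. This proves (2.7). ◇

### 2.4 Proof of Theorem 1

**Proof of Proposition 1** We may assume that $\int U\,d\pi_X=0$.

We first use the hypothesis on the conditionals. If $\pi_X(A)>0$ and $\pi_X(B)>0$, then the stationary chain satisfies $\Pr(X_0\in A,X_n\in B)>0$ for some $n\ge0$. Otherwise the set

$$A^*=\{x:S^n(x,B)=0\text{ for all }n\ge0\}$$

would have positive probability, be disjoint from $B$, and be absorbing. Then $\mathcal E(I_{A^*})=0$, so $\{X\in A^*\}$ would agree almost surely with an event determined by $Y$. Conditioning on this event would change $\pi$ without changing its conditionals.

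Cover the compact set $Z^*=\{m\ge t_0/4\}$ by finitely many closed Euclidean cubes $A_j\times A_j'$ in $\Omega$. This cover does not depend on $K$. On each cube $f$ is bounded below, and by Lemma 3 $a$ is bounded above. So the Lebesgue average $U_j$ of $U$ on $A_j$ satisfies $\int_{A_j}(U-U_j)^2d\pi_X\le C\mathcal E(U)$.

Also $E(U(X_n)-U(X_0))^2\le2n^2\mathcal E(U)$. Restricting to an event $\{X_0\in A_1,X_n\in A_j\}$ of positive probability gives $(U_j-U_1)^2\le C\mathcal E(U)$. Therefore

$$\int_{Z^*}(U-U_1)^2d\pi\le C\mathcal E(U). \tag{2.14}$$

If $t_K>t_0$, then (2.1) is trivial. So suppose that $t_K\le t_0$. We join the other boxes to $Z^*$ through sets on which $m$ does not fall, in the manner of Holley and Stroock (1988).

Let $\mathcal N$ be a maximal subset of $\{m\ge t_K\}$ whose points are at distance at least $\rho/8$ from one another. The balls of radius $\rho/16$ about these points are disjoint and lie in $\{H\le C\lambda\}$. By (2.5), each has $\nu$-measure at least $\lambda^{-C}$. So (2.3) gives $|\mathcal N|\le\lambda^C$. The open balls of radius $\rho/8$ about the points of $\mathcal N$ cover $\{m\ge t_K\}$.

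Put $\Xi=N^2\mathcal E(U)+(T/N)\|U\|^2$. If $z',z''\in\mathcal N$ are at distance less than $\rho/4$, both of their boxes contain the ball of radius $\rho/4$ about $z'$. That ball has probability at least $\lambda^{-C}m(z')$. So Lemma 5 gives

$$m(z')(U_{z'}-U_{z''})^2\le\lambda^C\,\Xi. \tag{2.15}$$

Fix $z\in\mathcal N$. By Lemma 2(c), its component in $\{m\ge m(z)\}$ meets $\{m\ge t_0\}$. Use the covering balls that meet this component to form a chain of distinct points of $\mathcal N$, from $z$ to a point $z^*$ with $m(z^*)\ge t_0/2$. Successive points are at distance less than $\rho/4$, and all have $m\ge m(z)/2$. Moreover $B(z^*,\rho)\subset Z^*$.

The chain has at most $\lambda^C$ points. Hence (2.15), Lemma 5 and (2.14) give

$$\int_{B(z,\rho)}(U-U_1)^2d\pi\le\lambda^C\,\Xi.$$

Sum over $\mathcal N$ and use Lemma 2(b) on $\{m<t_K\}$. We obtain

$$\|U\|^2\le\int(U-U_1)^2d\pi\le\lambda^{C_1}\Big(N^2\mathcal E(U)+\frac TN\|U\|^2\Big)+\lambda^Ct_K(\operatorname{osc}U)^2,$$

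where $C_1$ does not depend on $N$. Taking $N=32\lambda^{C_1}T$ proves (2.1). ◇

**Proof of Theorem 1** We couple two copies of the chain by the splitting method of Athreya and Ney (1978).

Take a closed cube $A\times A'$ in $\Omega$. On it $f$ is bounded below and $a$ is bounded above, and $b$ is bounded on a part of $A'$ of positive measure. So for some $\epsilon>0$, the kernel $S$ dominates

$$M(x,dx')=\epsilon I_A(x)I_A(x')\,\pi_X(dx').$$

The kernel $L=S\otimes S-M\otimes M$ is sub-Markov, and is self-adjoint on $L^2(\pi_X\times\pi_X)$. It sends $U(x)-U(x')$ to $SU(x)-SU(x')$. Hence

$$|S^nU(x)-S^nU(x')|\le(\operatorname{osc}U)\,L^n1(x,x').$$

Put $q_n=\langle1,L^n1\rangle$, which is nonincreasing. The pair $(X_{n+1},Y_{n+1})$ is drawn from $X_n$ by a kernel that carries $\pi_X$ to $\pi$. So $\beta(n+1)\le q_n$.

Write (2.1) as $\operatorname{Var}U\le\tau\mathcal E(U)+\delta(\operatorname{osc}U)^2$, with $\tau\ge1$. Let $0\le g\le1$ be a function of $(x,x')$. Apply this inequality in each variable, and use $S\otimes S\le S\otimes I$ and $S\otimes S\le I\otimes S$. This gives

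$$\operatorname{Var}g\le2\tau\langle g,(I-S\otimes S)g\rangle+2\delta.$$

Also $\langle g,(M\otimes M)g\rangle=\epsilon^2(\int_{A\times A}g)^2$, and $\|g\|^2\le C\operatorname{Var}g+C(\int_{A\times A}g)^2$. Therefore

$$\|g\|^2\le C\tau\langle g,(I-L)g\rangle+C\delta.$$

For $g=L^n1$ this yields $q_{2n}\le C\tau(q_{2n}-q_{2n+2})+C\delta$. Hence $q_{2n}\le e^{-n/(C\tau)}+C\delta$. The exponential is at most $1/K$ once $n\ge C\tau\lambda$. Since $\tau=\lambda^CT^2$, $\delta=\lambda^CT/K$ and $T\ge1/4$, the theorem follows. ◇

### 2.5 Proof of Theorem 2

Lemmas 1–4 use only tameness, so they remain available. We also need a fact about a log-concave density $g$ on the line: if $g(s_0)=g_0>0$, then

$$\int(s-s_0)^2g(s)\,ds\le C/g_0^2. \tag{2.16}$$

Indeed $g(s_0\pm2/g_0)\le g_0/2$, because $g$ integrates to one. Log-concavity then gives $g(s_0\pm s)\le g_02^{-sg_0/2}$ for $s\ge2/g_0$.

**Proof of Theorem 2** We may assume that $T$ exceeds any fixed power of $\lambda$, since otherwise the range of $n$ can be made empty. By Lemma 2(b), the set $\{m<K^{-2}\}$ then contributes at most $T/2$ to (1.1). Its complement has $\nu$-measure at most $\lambda^C$. So there is a point $z$ with $m(z)\ge K^{-2}$ and

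$$m(z)\min(R(z),K)\ge\lambda^{-C}T. \tag{2.17}$$

Let the intervals $I$ and $J$ be the projections of $B(z,\rho)$ on the two axes, and put $\mu=a(x)|I|$. By Lemma 4, both $\mu$ and $b(y)|J|$ are at least $\lambda^{-C}m(z)$. The conditional densities are $Ra$ and $Rb$. So at every point $(x',y')$ of the box,

$$f(x'\mid y')\ge\lambda^{-C}T/|I|,\qquad f(y'\mid x')\ge\lambda^{-C}T/|J|. \tag{2.18}$$

By (2.16), almost every $y'\in J$ satisfies $\operatorname{Var}(X\mid y')\le\lambda^C|I|^2/T^2$ and $\Pr(X\in D(x,2\rho)\mid y')\ge1/2$. The second bound implies $\pi_Y(J)\le\lambda^C\mu$.

Since $|J|\ge e^{-C\lambda}$, the second component $Y(u,v)$ of $\phi_z$ is within $|J|/16$ of a Taylor polynomial of order $C\lambda$ on $[-\rho,\rho]^2$. Start at a point where $Y$ equals the midpoint of $J$, and apply Markov's inequality to this polynomial minus the midpoint. We find an interval $I'\subset I$ of length at least $\lambda^{-C}|I|$, over each point of which the box contains a point in the middle half of $J$. By (2.16) and (2.18),

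$$\Pr(Y\notin J\mid x')\le\lambda^C/T^2\qquad\text{for almost every }x'\in I'.$$

Let $U$ be the tent function of height one on $I'$. Then $\operatorname{Var}U\ge\lambda^{-C}\mu$, while

$$\mathcal E(U)\le\frac4{|I'|^2}\int_J\operatorname{Var}(X\mid y')\,\pi_Y(dy')+\pi(X\in I',\,Y\notin J)\le\frac{\lambda^C\mu}{T^2}.$$

By the spectral theorem and Jensen's inequality,

$$\beta(n)\ge\operatorname{Cov}(U(X_0),U(X_n))\ge\operatorname{Var}U\,\Big(1-\frac{\mathcal E(U)}{\operatorname{Var}U}\Big)^n.$$

For $n\le\lambda^{-C}T^2$ this is at least $\lambda^{-C}\mu$. By (2.17), $\mu\ge\lambda^{-C}T/K$. ◇

### 2.6 Proof of Corollary 1 and Remarks

**Proof of Corollary 1** If $R>s$, then $f>s^{1/3}$, or $a<s^{-1/3}$, or $b<s^{-1/3}$. By Condition (C), $\pi_X(a<\delta)\le\delta(2r)^k+Cr^{-\eta}$ for every $r>0$, and similarly for $b$. So $\pi(R>s)=O(s^{-c})$, and $T(K)=\int_0^K\pi(R>s)\,ds=O(K^\theta)$ for some $\theta<1$.

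To obtain (1.3), apply Theorem 1 with $K^{2\theta}=n/(\log n)^{C}$ and $C$ large. The error from a fixed starting point is nonincreasing in $n$. So the Borel–Cantelli lemma along $n=2^j$ gives the almost sure bound, with an extra factor $(\log n)^2$. For (b), take $\log K$ to be a small power of $n$.

For (c), the strong mixing coefficients of the stationary chain are at most $\beta(n)$, and (1.3) gives $\sum_n\beta(n)^{1-2/\kappa}<\infty$. By Ibragimov (1962), this condition implies the central limit theorem for a stationary sequence in $L^\kappa$. The limit theorem carries over to each starting point from which $P^n$ converges to $\pi$ in total variation. ◇

**Remark 1** We verify the claim about (1.2). The real field expanded by $\exp$ and $\Phi$ is o-minimal (Wilkie (1999)), which gives Condition (A). Take the numerator and denominator of each $r$ among the $p_j$. Each factor then satisfies Condition (B), and its logarithm is at most $C(1+\sum_j|\log|s_j||)$. So in a product $F$, the logarithm of each factor has modulus at most $|\log F|+C(1+\sum_j|\log|s_j||)$, and (B) holds for $F$. For a sum, the logarithmic derivative is an average of those of the terms $F_i$, with weights $t=F_i/F$. Condition (B) follows because $t|\log t|^C$ is bounded on $(0,1]$.

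**Remark 2** Tameness cannot simply be dropped from Theorem 1. Let $I_j=[j,j+1)$ for $j\ge1$. Let $f$ be proportional to $2^{-j}$ on $I_j\times I_j$ and to $\delta_j$ on $I_j\times I_{j+1}$, where $0<\delta_j\le2^{-j}$, and let it vanish elsewhere. The conditionals determine $\pi$, Condition (C) holds, and $T(K)=O(\log K)$. But the indicator of $\{X\ge j+1\}$ shows that $\beta(n)\ge c2^{-j}-Cn\delta_j$, with absolute constants. Choosing the $\delta_j$ small defeats any prescribed rate. Lemma 2(c) excludes such an infinite sequence of traps.

## 3 Remarks on Using the Bound

One rarely needs to compute $T(K)$. Suppose that $f(x\mid y)\le g(x)$ for all $y$, where $g$ need not be integrable. Then $R\le g/a$, so for every Borel set $A$,

$$T(K)\le\int_Ag(x)\,dx+K\,\pi_X(A^c). \tag{3.1}$$

Thus a bound on one conditional density and a tail bound on one marginal give a rate, under the conditions of Theorem 1. Here are three cases.

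* If $f(x\mid y)$ is bounded and $X$ has a finite moment of order $\gamma$, take $A$ to be a ball. This gives $\theta=k/(k+\gamma)$, and hence the rate $n^{-\gamma/(2k)}$ up to logarithms, whatever the dimension of $Y$.
* If the coordinates of $X$ are conditionally independent gamma or inverse gamma variables with fixed shapes, take $g=C/\prod_i x_i$ and $A=[K^{-C},K^C]^k$. Lemma 2(b) and (2.2) give $\pi_X(A^c)\le1/K$. So $T(K)=O((\log K)^k)$, and the central limit theorem holds for every function with a moment of order greater than two.
* If $X$ is an $r\times r$ matrix that is conditionally Wishart with fixed degrees of freedom, take $g=C(\det x)^{-(r+1)/2}$. The rate is then governed by the invariant volume of a set that carries most of $\pi_X$.

Neither $\beta$ nor $T$ changes under a one-to-one reparametrization of either block. It is therefore enough that $f$ be tame in some choice of coordinates for each block.

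The results have three limitations. The constants, including the powers of the logarithm, depend on the target and are not explicit, so the theorems give orders of convergence but no numerical run lengths. Because of the logarithms, Theorem 1 does not establish geometric convergence. Finally, the proof of Lemma 5 replaces a box by the heaviest box over the same $x$, which relies on all of $Y$ being redrawn at once. We do not know the corresponding sharp bound for three or more blocks.

## References

*A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* Preprint, arXiv:2612.42881.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2026). Weak Poincaré inequalities for Markov chains: theory and applications. *Ann. Appl. Probab.* **36**.

Athreya, K. B., Doss, H. and Sethuraman, J. (1992). A proof of convergence of the Markov chain simulation method. Technical Report 868, Department of Statistics, Florida State University.

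Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245** 493–501.

Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B. and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

Berti, P., Pratelli, L. and Rigo, P. (2008). Trivial intersection of σ-fields and Gibbs sampling. *Ann. Probab.* **36** 2215–2234.

Binyamini, G. and Novikov, D. (2019). Complex cellular structures. *Ann. of Math.* **190** 145–248.

Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Comput. Sci.* **33** 134–183.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Gao, M., Roberts, G. O. and Wang, A. Q. (2026). Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

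Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* **115** 553–569.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7** 349–382.

Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.* **34** 781–815.

Jarner, S. F. and Tweedie, R. L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli* **9** 559–578.

Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Ann. Statist.* **39** 2585–2606.

Liu, J. S., Wong, W. H. and Kong, A. (1995). Covariance structure and convergence rate of the Gibbs sampler with various scans. *J. Roy. Statist. Soc. Ser. B* **57** 157–169.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.

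Román, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *Ann. Statist.* **40** 2823–2849.

Schervish, M. J. and Carlin, B. P. (1992). On the convergence of successive substitution sampling. *J. Comput. Graph. Statist.* **1** 111–127.

Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* **82** 528–550.

Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. *Selecta Math.* **5** 397–421.

Yomdin, Y. (2008). Analytic reparametrization of semi-algebraic sets. *J. Complexity* **24** 54–76.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. 1834, Springer.
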